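# FRONTS OF MINIMAL TIME FUNCTIONS FOR PLANAR LIPSCHITZ DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the level sets, or *fronts*, of the minimal time function for a differential inclusion $\dot x\in F(x)$ and an arbitrary closed target. The velocity sets are compact and convex and contain the origin in their interiors. We prove that in the plane, if $F$ is locally Lipschitz, almost every nonempty front is a one-dimensional Lipschitz manifold. The velocity sets need not be smooth, strictly convex, or symmetric. Both the continuity requirement and the dimension are sharp. For every concave modulus of continuity weaker than the Lipschitz one there is a planar system with no locally connected front. The conclusion also fails, for suitable targets, for every constant polyhedral dynamics in $\mathbb R^3$ and for every constant dynamics in $\mathbb R^n$, $n\ge4$. The main tool is a second-order inequality for the area of target enlargements that involves no curvature bound.

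**Key words:** Variational analysis, Minimal time functions, Differential inclusions, Target enlargements, Front propagation, Lipschitz manifolds

**Mathematics Subject Classification (2020):** 49J52, 49N60, 93B03, 35F21

## 1 Introduction

This paper concerns the geometry of the sets from which a target can be reached in a given time. Our *standing assumptions* are that the target $\Omega\subset\mathbb R^n$ is nonempty and closed, and that $F\colon\mathbb R^n\rightrightarrows\mathbb R^n$ is continuous in the Hausdorff metric and has compact convex values with $0\in\operatorname{int}F(x)$. Writing $p_{F(x)}$ for the Minkowski function of $F(x)$, we define the *minimal time function* by

$$\tau_F(x;\Omega):=\inf\Big\{\int_0^1p_{F(\gamma(t))}(\dot\gamma(t))\,dt\ \Big|\ \gamma\text{ Lipschitz},\ \gamma(0)=x,\ \gamma(1)\in\Omega\Big\}.\tag{1.1}$$

By reparametrization, this is the infimal time needed to steer $x$ to $\Omega$ along a trajectory of $\dot x\in F(x)$. The *enlargements* of the target and the *fronts* are

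$$\Omega_r:=\{x\mid\tau_F(x;\Omega)\le r\},\qquad S_r:=\{x\mid\tau_F(x;\Omega)=r\},\qquad r>0.\tag{1.2}$$

For constant $F$, Mordukhovich and Nam [13, Theorem 4.4] expressed the limiting normal cone to $\Omega_r$ through the right-sided limiting subdifferential:

$$N(x;\Omega_r)=\{0\}\cup\bigcup_{\lambda>0}\lambda\,\partial_\ge\tau_F(x;\Omega),\qquad x\in S_r.\tag{1.3}$$

Their formula allows asymmetric velocity sets with corners and flat faces. It does not tell whether the front carrying these normals is a curve or a surface at all. Since individual fronts can be singular, the natural question is whether *almost every* front is a manifold.

For distance functions this question is classical. Hartman [11] studied it for parallels of smooth curves on Riemannian surfaces. Gariepy and Pepe [10] answered it positively for closed sets in normed planes whose norm has a bounded second derivative on the unit circle. Ferry [6] gave a positive answer in Euclidean spaces of dimensions two and three and a negative one in higher dimensions, and Fu [9] refined the positive results. Later extensions cover Alexandrov surfaces [15], Riemannian manifolds and $C^{1,1}$ norms in dimensions two and three [14], and smooth Finsler surfaces [16]. Perimeter estimates for reachable sets of sufficiently smooth control systems are given in [4].

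The proofs in [9, 14, 16] show that the critical values in Clarke's sense form a null set, so that an implicit function theorem applies on almost every front. This approach cannot work for general velocity sets. Already for a constant square, the critical values may fill an interval; see Example 4.7.

We establish the following results.

- If $n=2$ and $F$ is locally Lipschitz, then for every target almost every nonempty front is a Lipschitz manifold (Theorems 4.4 and 4.5). To our knowledge, this is new even for general norms in the plane.
- Lipschitz continuity cannot be replaced by any weaker concave modulus, even for $F(x)=c(x)\Delta$ with a fixed triangle $\Delta$ (Theorem 5.1).
- For constant dynamics the conclusion fails for every polytope in $\mathbb R^3$ and for every velocity set in $\mathbb R^n$, $n\ge4$. In $\ell_p^3$ it holds for all targets if and only if $2\le p<\infty$, the "if" part being due to [14] (Corollary 5.4). We do not classify all velocity sets in $\mathbb R^3$.

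Our method descends from Fiala's inequality [7, 11], which bounds the second derivative of the area of parallel sets by means of the Gauss–Bonnet formula. Fradelizi and Marsiglietti [8] applied it, by approximation, to compact sets in the Euclidean plane. We prove a version for (1.1) whose only constant depends on the Lipschitz constant of $F$ and on inner and outer radii of its values. It bounds the number of holes in $\Omega_r$. Applied to modified targets, it also rules out cusps.

Section 2 collects preliminary material. Section 3 proves the area inequality, and Section 4 derives the regularity of fronts from it. Section 5 contains the sharpness results.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, $|A|$ for Lebesgue measure, and $\mathcal H^1$ for one-dimensional Hausdorff measure. We abbreviate (1.1) to $\tau$ when the data are clear. The value of a constant $C$ may change from line to line.

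## 2 Basic Definitions and Preliminaries

A set is a *$k$-dimensional Lipschitz manifold* if each of its points has a relative neighborhood that is bi-Lipschitz homeomorphic to an open subset of $\mathbb R^k$. A Jordan curve is *chord-arc* if any two of its points $x,x'$ are joined by a subarc of length at most $C\|x-x'\|$. Its arclength parametrization is then a bi-Lipschitz embedding of a circle.

We call $F$ *uniform* if there is $\kappa\in(0,1]$ with

$$\kappa\mathbb B\subset F(x)\subset\kappa^{-1}\mathbb B\quad\text{for all }x.\tag{2.1}$$

The *Hamiltonian* is $H(x,\xi):=\max_{v\in F(x)}\langle-\xi,v\rangle$. The following facts are standard consequences of (1.1) and dynamic programming; see [3, Chapter IV] and, for (iv) with constant dynamics, [13, Lemma 4.1].

**Proposition 2.1 (elementary properties of minimal time functions).** *Let $F$ be uniform. Then:*

(i) *$\tau$ is Lipschitz with constant $\kappa^{-1}$, and $\tau\ge\kappa\operatorname{dist}(\cdot,\Omega)$.*

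(ii) *From each $x$ starts an optimal trajectory $\gamma$. It satisfies $p_{F(\gamma)}(\dot\gamma)=1$ a.e. and $\tau(\gamma(t))=\tau(x)-t$ for $0\le t\le\tau(x)$.*

(iii) *$H(x,\nabla\tau(x))=1$ at every point $x\notin\Omega$ of differentiability.*

(iv) *$\tau_F(\cdot;\Omega_r)=\max\{\tau-r,0\}$. This identity and the continuity of $\tau$ do not require uniformity.*

By (iii), each front has measure zero. By (ii), $\Omega_r$ has no more connected components than $\Omega$. If $\Omega$ is compact, then $\Omega_r$ and $\{\tau<r\}$ have finitely many components, since they are bounded and each component contains an open ball of radius $\kappa r$.

We use the following theorem of Alberti, Bianchini, and Crippa [1, Theorem 2.5].

**Proposition 2.2 (level sets of planar Lipschitz functions).** *Let $f\colon\mathbb R^2\to\mathbb R$ be Lipschitz with compact support. For almost every $r$, each connected component of $f^{-1}(r)$ is a point or a rectifiable Jordan curve.*

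Such a level set may have infinitely many components and need not be a manifold.

For a continuous function $u$ on $\mathbb R^2$, call the bounded components of $\{u>r\}$ the *holes* at level $r$, and let $\beta_u(r)\in[0,\infty]$ be their number. If $\beta_u(r)\ge j$, then $\beta_u(s)\ge j$ for all $s$ slightly larger than $r$. Hence $\beta_u$ is a Borel function.

**Lemma 2.3 (lower semicontinuity of the number of holes).** *Let continuous functions $u_k$ converge locally uniformly to a function $u$ with bounded sublevel sets. Then for every continuous $\varphi\ge0$ with compact support,*

$$\int\varphi\,\beta_u\,dr\le\liminf_{k\to\infty}\int\varphi\,\beta_{u_k}\,dr.$$

**Proof.** All holes of $u$ at levels in the support of $\varphi$ lie in one closed disc. Let $\varepsilon_k$ be the maximum of $|u_k-u|$ on this disc. If $D$ is such a hole at level $r$, then $u_k\le r+\varepsilon_k$ on its boundary, while $u_k>r+\varepsilon_k$ somewhere in $D$ for large $k$. Thus $\beta_u(r)\le\liminf\beta_{u_k}(r+\varepsilon_k)$. Apply Fatou's lemma to $\varphi(r+\varepsilon_k)\beta_{u_k}(r+\varepsilon_k)$. △

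## 3 Areas of Enlargements via the Number of Holes

In this section $n=2$, and $F$ is uniform and Lipschitz with constant $L$. We measure area with Busemann's normalization:

$$m(x):=\frac1{|F(x)|},\qquad\mu(A):=\int_Am\,dx.$$

Note that $\kappa^2/\pi\le m\le1/(\pi\kappa^2)$. Put

$$\nu(\theta):=(\cos\theta,\sin\theta),\qquad e(\theta):=\nu'(\theta),\qquad h(x,\theta):=H(x,\nu(\theta)).$$

We call $F$ *smooth* if $h\in C^\infty$ and $h+h_{\theta\theta}>0$. In that case $p_{F(x)}(v)$ is smooth in $(x,v)$ for $v\ne0$, and $H_\xi(x,\nu)=h\nu+h_\theta e$. Moreover,

$$\kappa\le h\le\kappa^{-1},\quad|h_\theta|\le\kappa^{-1},\quad\|h_x\|\le L,\quad2|F(x)|=\int_0^{2\pi}(h^2-h_\theta^2)\,d\theta.\tag{3.1}$$

The next lemma is the central computation. The mixed derivative $h_{\theta x}$ cannot be bounded in terms of $L$ and $\kappa$, but it cancels.

**Lemma 3.1 (a Gauss–Bonnet estimate with a first-order error).** *Let $F$ be smooth, let $u\in C^\infty(\mathbb R^2)$ have bounded sublevel sets, and put $V:=H_\xi(x,\nabla u)$ where $\nabla u\ne0$. If $r$ is a regular value of $u$ and $\{u\le r\}$ has at most $q$ components, then*

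$$\int_{\{u=r\}}h\operatorname{div}(mV)\,d\mathcal H^1\le2\big(q-\beta_u(r)\big)+\Lambda\int_{\{u=r\}}mh\,d\mathcal H^1.\tag{3.2}$$

*Here $h$ is evaluated at the argument $\theta$ of $\nabla u$, and $\Lambda=C(\kappa)L$.*

**Proof.** Orient the level curves by the unit tangent $e(\theta)$, so that $\{u<r\}$ lies on the left, and let $s$ denote arclength. Since $\partial_\theta(h\nu+h_\theta e)=(h+h_{\theta\theta})e$, we have

$$h\operatorname{div}(mV)=mh(h+h_{\theta\theta})\frac{d\theta}{ds}+mh\langle h_{\theta x},e\rangle+mh\langle h_x,\nu\rangle+h\langle\nabla m,V\rangle.\tag{3.3}$$

The positive function $h+h_{\theta\theta}$ has integral at most $2\pi/\kappa$ over a period. Therefore the formula $\nabla|F(x)|=\int_0^{2\pi}(h+h_{\theta\theta})h_x\,d\theta$ gives $\|\nabla m\|\le C(\kappa)L$. So the last two terms in (3.3) are bounded by $C(\kappa)L$.

To treat the first two terms, define

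$$\Psi(x,\theta):=\int_0^\theta(h^2-h_\theta^2)(x,\alpha)\,d\alpha+(hh_\theta)(x,\theta),\qquad\Phi:=m\Psi.$$

Then $\Phi_\theta=mh(h+h_{\theta\theta})$. By (3.1) and the choice of $m$,

$$\Phi(x,\theta+2\pi)=\Phi(x,\theta)+2.\tag{3.4}$$

In particular, $\Phi_x$ is periodic in $\theta$. Integration by parts yields

$$\Psi_x-hh_{\theta x}=2\int_0^\theta(h+h_{\theta\theta})h_x\,d\alpha-(h_\theta h_x)(x,\theta)+2(h_\theta h_x)(x,0).$$

Consequently $\|\Phi_x-mhh_{\theta x}\|\le C(\kappa)L$ for $\theta\in[0,2\pi]$, and by periodicity for all $\theta$. Comparing with (3.3), we get

$$\Big|h\operatorname{div}(mV)-\frac d{ds}\Phi\big(x(s),\theta(s)\big)\Big|\le C(\kappa)L\tag{3.5}$$

for a continuous choice of $\theta(s)$.

Each level curve is the outer boundary either of a component of $\{u\le r\}$ or of a hole. By the theorem of turning tangents, $\theta$ changes along it by $2\pi$ in the first case and by $-2\pi$ in the second. By (3.4), $\Phi$ changes by $2$ or $-2$, respectively. Integrating (3.5) and using $mh\ge\kappa^3/\pi$ gives (3.2). △

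We apply this estimate to mollifications of the minimal time function. Fix a standard mollifier $\rho$ that is positive on $\operatorname{int}\mathbb B$ and vanishes elsewhere.

**Lemma 3.2 (mollified minimal time functions).** *Let $F$ be smooth, let $K$ be a compact target, and let $Q$ be a compact set disjoint from $K$. Put $\tau:=\tau_F(\cdot;K)$ and*

$$u_\varepsilon:=\tau*\rho_\varepsilon,\qquad E_\varepsilon:=H(x,\nabla u_\varepsilon),\qquad V_\varepsilon:=H_\xi(x,\nabla u_\varepsilon).$$

*Then:*

(i) *$\langle V_\varepsilon,\nabla E_\varepsilon\rangle$ is bounded above on $Q\cap\{\nabla u_\varepsilon\ne0\}$, uniformly for small $\varepsilon$.*

(ii) *$E_\varepsilon\to1$ and $\nabla E_\varepsilon\to0$ almost everywhere on $Q$ as $\varepsilon\downarrow0$.*

(iii) *For small $\varepsilon$, no point of $Q$ is a local minimizer of $u_\varepsilon$.*

**Proof.** We first recall why $\tau$ is semiconcave near $Q$. Choose $t_0>0$ with $\tau>t_0$ on a bounded neighborhood of $Q$, and let $\gamma$ be optimal from a point $x$ of this neighborhood. On $[0,t_0]$ replace $\gamma$ by $\gamma(t)\pm(1-t/t_0)z$, where $\|z\|\le\kappa t_0/2$. The velocities stay in a compact set not containing zero, on which the integrand in (1.1) is smooth. Hence

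$$\tau(x+z)+\tau(x-z)-2\tau(x)\le C\|z\|^2.$$

Thus $D^2u_\varepsilon\le CI$ on $Q$ for small $\varepsilon$, and (i) follows from

$$\nabla E_\varepsilon=H_x(x,\nabla u_\varepsilon)+D^2u_\varepsilon V_\varepsilon.\tag{3.6}$$

By Alexandrov's theorem [5, Section 2.3], at almost every $x\in Q$ the function $\tau$ has a second-order expansion with some Hessian $A$, and $\nabla\tau$ is differentiable at $x$ relative to its domain, with derivative $A$. At such a point $\nabla u_\varepsilon\to\nabla\tau$ and $D^2u_\varepsilon\to A$. Differentiating $H(x,\nabla\tau)=1$ gives $H_x+AH_\xi=0$. Now (3.6) yields (ii).

Suppose that (iii) fails, with local minimizers $x_k\in Q$ for some $\varepsilon_k\downarrow0$. The functions

$$v_k(z):=\big(\tau(x_k+\varepsilon_kz)-\tau(x_k)\big)/\varepsilon_k$$

are uniformly Lipschitz, and their semiconcavity constants on $2\mathbb B$ tend to zero. A subsequence converges uniformly there to a concave function $v$, with gradients converging almost everywhere. Proposition 2.1(iii) gives $\|\nabla v\|\ge\kappa$ almost everywhere.

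On the other hand, the optimality conditions at $x_k$ pass to the limit as $\nabla(v*\rho)(0)=0$ and $D^2(v*\rho)(0)\ge0$. Since $D^2v\le0$ and $\rho>0$ on $\operatorname{int}\mathbb B$, the function $v$ is affine there with zero gradient. This is a contradiction. △

The bound in (i) depends on higher derivatives of $h$, but it does not enter the final inequality.

**Theorem 3.3 (second-order inequality for areas of enlargements).** *Let $F$ be uniform and $L$-Lipschitz on $\mathbb R^2$. Let $K$ be a compact target with at most $q<\infty$ components, and put $\tau:=\tau_F(\cdot;K)$ and $a(t):=\mu(K_t\setminus K)$. Then $\beta_\tau$ is locally integrable on $(0,\infty)$, and*

$$a''\le\Lambda a'+2(q-\beta_\tau)\tag{3.7}$$

*there in the sense of distributions, with $\Lambda=C(\kappa)L$.*

**Proof.** Both assertions follow once we show that

$$-\int\varphi'(\tau)\,m\,dx+2\int\varphi\,\beta_\tau\,dr\le\Lambda\int\varphi(\tau)\,m\,dx+2q\int\varphi\,dr\tag{3.8}$$

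for every smooth $\varphi\ge0$ supported in an interval $[r_1,r_2]\subset(0,\infty)$.

Assume first that $F$ is smooth. Apply Lemma 3.2 with $Q:=\{r_1/2\le\tau\le2r_2\}$, take $\varepsilon$ small, and omit it from the notation. Let $r\in[r_1,r_2]$ be a regular value of $u$. Each component of $\{u\le r\}$ contains a local minimizer of $u$, which must belong to $K_{r_1/2}$. The latter set is contained in $\{u\le r\}$ and has at most $q$ components. Hence $\{u\le r\}$ has at most $q$ components, and (3.2) holds.

The field $W:=\nabla_\xi(H^2/2)(x,\nabla u)$ is locally Lipschitz. It vanishes on $\{\nabla u=0\}$, so $\operatorname{div}(mW)=0$ almost everywhere on that set. Elsewhere $W=EV$, $E=h\|\nabla u\|$, and

$$\operatorname{div}(mW)=E\operatorname{div}(mV)+m\langle V,\nabla E\rangle.$$

Both terms on the right are bounded on bounded sets, and $\langle W,\nabla u\rangle=E^2$. Multiply by $\varphi(u)$ and integrate by parts. The coarea formula, Sard's theorem, and (3.2) give

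$$-\int\varphi'(u)\,mE^2\,dx+2\int\varphi\,\beta_u\,dr\le\Lambda\int\varphi(u)\,mE\,dx+2q\int\varphi\,dr+\int_{\{\nabla u\ne0\}}\varphi(u)\,m\langle V,\nabla E\rangle\,dx.$$

Let $\varepsilon\downarrow0$. By Lemma 3.2(i), (ii) and Fatou's lemma, the last integral has nonpositive upper limit. Dominated convergence and Lemma 2.3 handle the other terms and yield (3.8).

For general $F$, convolve $h$ with a mollifier in $x$ and with a smooth, strictly positive approximate identity in $\theta$. Since $h+h_{\theta\theta}$ is a nonzero nonnegative measure for each $x$, this produces smooth dynamics $F_k$ with the same constants $\kappa$ and $L$. They satisfy $(1-\eta_k)F\subset F_k\subset(1+\eta_k)F$ for some $\eta_k\to0$. The corresponding minimal time functions and densities therefore converge locally uniformly to $\tau$ and $m$. Another application of Lemma 2.3 proves (3.8). △

For constant $F$ and a one-point target we have $a(t)=t^2$, so (3.7) becomes an equality.

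**Corollary 3.4 (upper and lower estimates of the area).** *In the setting of Theorem 3.3, the limit $P(K):=\lim_{t\downarrow0}a(t)/t$ exists in $[0,\infty]$, and*

$$(1-\Lambda t)\,a(t)\le tP(K)+qt^2\quad\text{for all }t>0.\tag{3.9}$$

*Moreover, for almost every $r>0$ we have $P(K_r)<\infty$, and there is $C$ such that*

$$\mu(K_{r+t}\setminus K_r)\ge tP(K_r)-Ct^2\quad\text{for all small }t>0.\tag{3.10}$$

**Proof.** The function $a$ is continuous and nondecreasing on $[0,\infty)$, with $a(0)=0$. By (3.7),

$$b(t):=a(t)-\Lambda\int_0^ta(s)\,ds-qt^2$$

is concave. Thus $P(K)=b'(0+)$ exists and $b(t)\le tP(K)$, which implies (3.9). The difference $a-b$ is convex and of class $C^1$, while $b$ has a second-order expansion at almost every $r$. At such a point $a'(r)=P(K_r)$ by Proposition 2.1(iv), and (3.10) follows. △

## 4 Regularity of Fronts via Comparison of Targets

Until Theorem 4.5, $F$ is uniform and Lipschitz on $\mathbb R^2$, the target $\Omega$ is compact, and $\tau=\tau_F(\cdot;\Omega)$.

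**Definition 4.1 (ordinary times).** *A number $r>0$ is an ORDINARY TIME if the following hold:*

(a) *Each component of $S_r$ is a point or a rectifiable Jordan curve, and $S_r$ contains no local maximizer of $\tau$.*

(b) *$\beta_\tau(r)<\infty$, and $r$ is a Lebesgue point of $\beta_\tau$.*

(c) *$P(\Omega_r)<\infty$, and $\mu(\Omega_{r+t}\setminus\Omega_r)\ge tP(\Omega_r)-Ct^2$ for some $C$ and all small $t>0$.*

(d) *For every closed disc $Z$ with rational center and radius, $r$ is a Lebesgue point of $s\mapsto\mathcal H^1(S_s\cap Z)$.*

Almost every $r>0$ is ordinary. For (a), apply Proposition 2.2 to $\max\{j-\tau,0\}$, $j\in\mathbb N$. There are only countably many local maximum values, since each is the supremum of $\tau$ over a rational disc. Conditions (b) and (c) follow from Section 3 applied to the targets $\Omega_{1/j}$, which have finitely many components. The functions in (d) are integrable by the coarea formula.

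**Proposition 4.2 (topological structure of fronts).** *If $r$ is ordinary, then $S_r$ is a finite union of disjoint rectifiable Jordan curves.*

**Proof.** The set $\{\tau<r\}$ has finitely many components, and $\{\tau>r\}$ has $\beta_\tau(r)+1$ of them. Any $k$ disjoint Jordan curves in $S_r$ divide the plane into $k+1$ regions, each of which meets $\mathbb R^2\setminus S_r$. Hence only finitely many components of $S_r$ are curves.

Suppose that $x\in S_r$ lies on none of them, and choose a closed disc $U$ centered at $x$ that misses them. Then $S_r\cap U$ is compact and totally disconnected, hence zero-dimensional. Such a set does not separate a planar domain [12, Chapter IV], so $\operatorname{int}U\setminus S_r$ is connected. By Proposition 2.1(ii) it contains points with $\tau<r$. Thus $\tau\le r$ on $U$, contrary to (a). △

The next lemma says that adding a small set to $\Omega_r$ cannot shorten its boundary by much.

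**Lemma 4.3 (comparison with larger targets).** *Let $r$ be ordinary. There are $C,\eta>0$ with the following property. Let $Z$ be a compact connected set that meets $\Omega_r$ and satisfies $0<|Z|<\eta$. If $\operatorname{bd}Z\subset\Omega_r\cup\Gamma$ for a circle or segment $\Gamma$, then*

$$\liminf_{t\downarrow0}\frac{|Z\cap(\Omega_{r+t}\setminus\Omega_r)|}{t}\le C\big(\mathcal H^1(\Gamma)+|Z|^{1/2}\big).\tag{4.1}$$

**Proof.** Let $q$ be the number of components of $\Omega_r$. The target $K:=\Omega_r\cup Z$ has at most $q$ components, and $K_t\supset\Omega_{r+t}$. For $t$ below a threshold independent of $Z$, estimate (3.9) and condition (c) give

$$tP(K)+qt^2\ge(1-\Lambda t)\big(tP(\Omega_r)-Ct^2-\mu(Z)\big).$$

Taking $t=|Z|^{1/2}$, we obtain

$$P(K)\ge P(\Omega_r)-C|Z|^{1/2}.\tag{4.2}$$

An optimal trajectory from a point outside $K$ to the target $K$ ends in $\Omega_r$ or in $\Gamma$. Therefore

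$$K_t\setminus K\subset\big((\Omega_{r+t}\setminus\Omega_r)\setminus Z\big)\cup\big(\Gamma+\kappa^{-1}t\mathbb B\big).$$

Taking measures, dividing by $t$, and letting $t\downarrow0$ yields

$$P(K)\le P(\Omega_r)-\liminf_{t\downarrow0}\frac{\mu(Z\cap(\Omega_{r+t}\setminus\Omega_r))}{t}+C\mathcal H^1(\Gamma).$$

Together with (4.2) and the lower bound on $m$, this proves (4.1). △

**Theorem 4.4 (chord-arc structure of fronts for compact targets).** *Let $F$ be uniform and Lipschitz on $\mathbb R^2$, and let $\Omega$ be compact. For every ordinary time $r$, and hence for almost every $r>0$, the front $S_r$ is a finite union of disjoint chord-arc Jordan curves.*

**Proof.** All constants may depend on $r$.

*Step 1: a length bound.* Let $Z$ be a small rational disc meeting $S_r$. By the coarea formula and (d), the left-hand side of (4.1) is at least $\kappa\mathcal H^1(S_r\cap Z)$. Taking $\Gamma=\operatorname{bd}Z$, and enclosing arbitrary discs in rational ones, we get

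$$\mathcal H^1\big(S_r\cap(x+R\mathbb B)\big)\le CR\quad\text{for all }x\in S_r\text{ and all small }R>0.\tag{4.3}$$

*Step 2: domains cut off by short chords.* Fix a component $J$ of $S_r$. Let $x,x'\in J$ be such that $\delta:=\|x-x'\|>0$ is small and the open segment $(x,x')$ misses $J$. Let $J_0$ be the subarc of smaller diameter joining these points. Since $J$ is a Jordan curve, $\operatorname{diam}J_0\to0$ uniformly as $\delta\to0$.

The Jordan curve $J_0\cup[x,x']$ therefore bounds a domain $D$ of small diameter. This domain misses the other components of $S_r$. It also misses $J\setminus J_0$, which is connected, disjoint from $\operatorname{bd}D$, and too large to lie in $D$. Thus $\tau-r$ has a constant sign on $D$. We claim that

$$R:=\max_{z\in\operatorname{cl}D}\|z-x\|\le C\delta.\tag{4.4}$$

Suppose first that $\tau<r$ on $D$. For small $\delta$ the set $\operatorname{cl}D$ misses $\Omega$. An optimal trajectory from $z\in D$ must then leave $D$ through the chord, where $\tau\ge r-\delta/\kappa$. It does so within time $\delta/\kappa$. Hence $z$ is within distance $\delta/\kappa^2$ of the chord, and (4.4) holds.

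In the next two steps we assume that $\tau>r$ on $D$.

*Step 3: the domain $D$ is thin.* Put $\sigma:=\max_{\operatorname{cl}D}\tau-r$, which tends to zero with $\delta$. Suppose that $\sigma>2\delta/\kappa$. Since $\tau\le r+\delta/\kappa$ on $\operatorname{bd}D$, the domain $D$ contains a hole at every level $s\in(r+\sigma/2,r+\sigma)$.

Fix, independently of the chord, one point in each hole at level $r$. For small $\delta$ all these points satisfy $\tau>r+\sigma$. They therefore lie outside $D$ and in distinct holes at level $s$. Thus $\beta_\tau(s)\ge\beta_\tau(r)+1$ on half of the interval $(r,r+\sigma)$. By (b), this is impossible when $\delta$ is small enough.

So $\sigma\le2\delta/\kappa$, and every point of $D$ is within distance $\delta':=2\delta/\kappa^2$ of $S_r$. Choose a maximal $2\delta'$-separated subset of $S_r\cap(x+(R+\delta')\mathbb B)$. The open discs of radius $\delta'$ about its points are disjoint. By Proposition 4.2, each contains a part of $S_r$ of length at least $\delta'$. Since $R\ge\delta$, estimate (4.3) shows that there are at most $CR/\delta$ such discs. The concentric closed discs of radius $3\delta'$ cover $\operatorname{cl}D$, whence

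$$|\operatorname{cl}D|\le C\delta R.\tag{4.5}$$

*Step 4: the domain $D$ is short.* Every circle about $x$ with radius in $(\delta,R)$ meets both $D$ and $\operatorname{bd}D$, and it misses the chord. It thus contains an open arc in $D$ with an endpoint on $J_0$. For small $t$, the initial part of this arc of length $\kappa t$ lies in $\Omega_{r+t}\setminus\Omega_r$.

By Fatou's lemma in polar coordinates, the left-hand side of (4.1) for $Z=\operatorname{cl}D$ is at least $\kappa(R-\delta)$. Taking $\Gamma=[x,x']$ and using (4.5), we obtain

$$\kappa(R-\delta)\le C\big(\delta+\sqrt{\delta R}\big).$$

This proves (4.4).

*Step 5: arbitrary pairs of points.* Let $x,x'\in J$ be sufficiently close. Replace each component of $[x,x']\setminus J$ by the corresponding subarc from Step 2. By (4.4), the result is a continuous path in $J$ from $x$ to $x'$ of diameter at most $C\|x-x'\|$. Its image contains one of the two subarcs joining $x$ and $x'$. By (4.3), that subarc has length at most $C\|x-x'\|$. For the remaining pairs the same bound follows from $\mathcal H^1(J)<\infty$. △

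Localization now gives the main result.

**Theorem 4.5 (regularity of almost all fronts in the plane).** *Under the standing assumptions, let $n=2$ and let $F$ be locally Lipschitz. Then for almost every $r>0$ the front $S_r$ is empty or a one-dimensional Lipschitz manifold.*

**Proof.** Fix $\bar x\notin\Omega$ and put $U:=\bar x+\mathbb B$. Composing $F$ with the Euclidean projection onto $U$ gives a Lipschitz mapping $\widetilde F$ that satisfies (2.1) for some $\kappa$. Choose $0<\eta<\min\{\tau(\bar x),\kappa/4\}$, and set $r_0:=\tau(\bar x)-\eta$ and $K:=\Omega_{r_0}\cap U$.

A trajectory of either system that starts in $\bar x+\frac12\mathbb B$ remains in $U$ for time $2\eta$. By Proposition 2.1(iv), the compact set $K$ is therefore nonempty, and

$$\tau_F(x;\Omega)=r_0+\tau_{\widetilde F}(x;K)$$

whenever $\|x-\bar x\|<1/2$ and $r_0<\tau(x)<r_0+2\eta$. Theorem 4.4 gives the conclusion in this open neighborhood of $\bar x$. Countably many such neighborhoods cover $\mathbb R^2\setminus\Omega$. △

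Theorem 4.4 also yields a Sard-type statement: on almost every front, $\tau$ has a uniformly positive rate of ascent.

**Corollary 4.6 (structure of enlargements and uniform ascent).** *In the setting of Theorem 4.4, let $r$ be ordinary. Then $\Omega_r$ is a Lipschitz surface with boundary $S_r$. Moreover, there is $c>0$ such that*

$$\max_{x+R\mathbb B}\tau\ge r+cR\quad\text{for all }x\in S_r\text{ and all small }R>0.$$

**Proof.** Every bi-Lipschitz embedding of the circle into $\mathbb R^2$ extends to a bi-Lipschitz homeomorphism of $\mathbb R^2$ [17]. Hence each component of $S_r$ has a bi-Lipschitz collar on each side, on which $\tau-r$ has a constant sign. One sign is negative by Proposition 2.1(ii), and the other is positive by (a). This proves the first assertion. The positive collar contains a disc of radius comparable to $R$ inside $x+R\mathbb B$. Apply Proposition 2.1(i), (iv) at its center. △

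In these results, Lipschitz manifolds cannot be replaced by local Lipschitz graphs.

**Example 4.7 (an interval of Clarke critical values).** Let $F\equiv[-1,1]^2$. Take a continuous, strictly decreasing function $g$ from $\mathbb R$ onto $(1,2)$ with $g'=0$ almost everywhere, and put $\Omega:=\{(x,y)\mid|x|\ge g(y)\}$. Then

$$\Omega_r=\{(x,y)\mid|x|\ge g(y+r)-r\}.$$

For $r\in(1,2)$ let $z_r:=(0,g^{-1}(r)-r)$. Both $(1,0)$ and $(-1,0)$ are Fréchet normals to $\Omega_r$ at points arbitrarily close to $z_r$. Thus $N(z_r;\Omega_r)$ contains a line, and $\Omega_r$ is not a Lipschitz epigraph near $z_r$ in any direction. By (1.3), the origin belongs to the convex hull of $\partial_\ge\tau(z_r)$, and hence to Clarke's generalized gradient. Every $r\in(1,2)$ is therefore a critical value.

## 5 Sharpness with Respect to Continuity and Dimension

Let $\omega\colon[0,\infty)\to[0,\infty)$ be continuous, concave, and nondecreasing, with $\omega(0)=0$. Either $\omega(t)=O(t)$ or $\omega(t)/t\to\infty$ as $t\downarrow0$. In the first case, Theorem 4.5 applies to all planar dynamics with modulus $\omega$. We show that its conclusion can fail at every time in the second case. Let

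$$\Delta:=\operatorname{co}\{(-1,-1),(1,-1),(0,1)\}.$$

**Theorem 5.1 (necessity of the Lipschitz modulus).** *Suppose that $\omega(t)/t\to\infty$ as $t\downarrow0$. Then there are a function $c\colon\mathbb R^2\to[1/5,1]$ with modulus of continuity $\omega$ and a closed target such that, for $F=c\Delta$, no front $S_r$, $r>0$, is locally connected.*

**Proof.** After rescaling $\omega$, it suffices to obtain the modulus $18\omega$. The Hamiltonian of $\Delta$ is

$$H_0(\xi)=\max\{|\xi_1|+\xi_2,\,-\xi_2\}.$$

We perturb the solution $u(x,y)=y$ of $H_0(\nabla u)=1$ in narrow vertical strips.

*Step 1: one strip.* Take $T>0$ with $\varepsilon:=\omega(T)\le1$. Choose $w\in(0,T]$ so small that $w/T\le\omega(w)$. Let $\vartheta\colon\mathbb R\to[0,1]$ be smooth and $1$-periodic, with $-\varepsilon\le\vartheta'\le2$ everywhere and $\vartheta'=2$ on $[0,\varepsilon/4]$. Put $\zeta(s):=\frac14\max\{1+s,0\}^4$. For $x\le0$ define

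$$\psi(x,y):=\varepsilon T\zeta\Big(\frac xT\Big)+w\,\zeta'\Big(\frac xT\Big)\vartheta\Big(\frac{x-y}w\Big),\qquad f(x,y):=\varepsilon\zeta'\Big(\frac xT\Big)+\frac wT\zeta''\Big(\frac xT\Big)\vartheta\Big(\frac{x-y}w\Big).$$

Extend both functions evenly in $x$. They are nonnegative and vanish for $|x|\ge T$. Furthermore, $\psi\le2T$, $f\le4$, and $\psi$ is Lipschitz with an absolute constant. For $x<0$,

$$\psi_x=\zeta'\,(\varepsilon+\vartheta')+\frac wT\zeta''\vartheta\ge0,\qquad\psi_y\ge-2,\qquad\psi_x+\psi_y=f.\tag{5.1}$$

By symmetry, $H_0(\nabla(y+\psi))=1+f$ whenever $x\ne0$.

Consider two points at distance $t$. The first summand of $f$ differs at them by at most $3\varepsilon\min\{t/T,1\}\le3\omega(t)$. The second differs by at most $15\min\{t,w\}/T\le15\omega(t)$. Both estimates use the concavity of $\omega$. Thus $f$ has modulus $18\omega$.

*Step 2: holes in the strip.* The function $g(y):=y+\psi(0,y)$ satisfies $g(y+w)=g(y)+w$ and has slope $-1$ on $[-\varepsilon w/4,0]$. Hence, for all $r$ in an open interval of length $\varepsilon w/4$ and in its translates by $w\mathbb Z$, there are $y_1<y_2<y_3$ with $y_3-y_1\le2w$ and

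$$g(y_1)<r,\qquad g(y_2)>r,\qquad g(y_3)<r.$$

By (5.1), we have $y+\psi<r$ on the horizontal sides of the rectangle $[-T,T]\times[y_1,y_3]$. On its vertical sides, $y+\psi=y\le g(y_3)<r$. So the interior of the rectangle contains a component of $\{y+\psi=r\}$.

Translating $\psi$ vertically translates the set of these values $r$ by the same amount. Therefore $\lfloor4/\varepsilon\rfloor+1$ vertical translates suffice to cover every real $r$. We place them in disjoint strips, of total width at most $10T/\omega(T)$.

*Step 3: infinitely many strips.* Choose $T_k\downarrow0$ with $\sum T_k/\omega(T_k)<\infty$. All the corresponding open strips can be placed disjointly inside one vertical strip of finite width. Let $\psi$ and $f$ now denote the sums of all the translated functions. These sums are also suprema, so the Lipschitz bound for $\psi$ and the modulus of $f$ are preserved. Put

$$u:=y+\psi,\qquad c:=\frac1{1+f},\qquad\Omega:=\{u\le0\}.$$

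Then $cH_0(\nabla u)=1$ almost everywhere. By mollification and the convexity of $H_0$, the function $u$ decreases at a rate of at most one along every trajectory. Thus $u\le\tau$.

Conversely, from the left half of a strip move with velocity $c\,(-1,-1)$ to its edge, and from the right half with velocity $c\,(1,-1)$. From a point outside the open strips move with velocity $(0,-1)$. By (5.1), $u$ decreases at unit rate along these trajectories. Hence $\tau=\max\{u,0\}$.

By Step 2, each front has infinitely many components inside a bounded set. Being closed, it cannot be locally connected. △

We turn to higher dimensions and constant dynamics. The next lemma provides room for infinitely many holes. For Euclidean balls, closely related embedding conditions were studied by Altaf and Csörnyei [2]. Let $\mathcal D$ be the family of half-open dyadic subintervals of $[1,2)$.

**Lemma 5.2 (separated families indexed by dyadic intervals).** *Let $M_k\subset\mathbb R^d$, $k\ge0$, be origin-symmetric convex bodies such that the numbers $\varepsilon_k:=(2^k|M_k|)^{1/d}$ are summable. Then there is a bounded family $(y_I)_{I\in\mathcal D}$ with the following property: if $I\ne J$ and the smallest dyadic interval containing both has length $2^{-k}$, then $y_I-y_J\notin M_k$.*

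**Proof.** Put $\lambda_k:=1+4d\sum_{j\ge k}\varepsilon_j$. Starting from a large ball, we construct nested convex bodies $Z_I$ with $2^k|Z_I|\ge\lambda_k^d$ for $|I|=2^{-k}$.

Given $Z=Z_I$, let $\lambda:=(2^k|Z|)^{1/d}$. The body $Z-Z$ is not contained in $(\lambda/\varepsilon_k)M_k$, whose volume is $|Z|$. Hence there is a linear functional $\ell$ with $\max_{M_k}\ell=1$ such that the interval $\ell(Z)$ has length at least $\lambda/\varepsilon_k$. Comparing $Z$ with the two cones over any section, we see that a slab $\{s\le\ell\le s+2\}$ contains at most the fraction $2d\varepsilon_k/\lambda$ of its volume.

Choose $y_I\in Z$ on a hyperplane $\{\ell=s\}$ that bisects the volume. Assign $Z\cap\{\ell\le s-2\}$ and $Z\cap\{\ell\ge s+2\}$ to the two halves of $I$. Each has volume at least

$$2^{-k-1}\lambda^d(1-4d\varepsilon_k/\lambda)\ge2^{-k-1}(\lambda-4d\varepsilon_k)^d\ge2^{-k-1}\lambda_{k+1}^d.$$

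This completes the induction. For two distinct intervals whose smallest common dyadic interval is $I$, the values of $\ell$ at the corresponding points differ by at least $2$. This gives the required separation. △

**Theorem 5.3 (irregular fronts generated by small caps).** *Let $F\subset\mathbb R^n$, $n\ge3$, be a constant velocity set. For a nonzero linear functional $\ell$, put $v(t):=|\{z\in F\mid\ell(z)\ge\max_F\ell-t\}|$, and suppose that*

$$\int_0^1\Big(\frac{v(t)}{t^2}\Big)^{1/(n-1)}\frac{dt}t<\infty.\tag{5.2}$$

*Then there is a compact target such that, for every $r\in[1,2)$, the set $\{\tau>r\}$ has infinitely many components and $S_r$ is not a topological manifold.*

**Proof.** Let $d:=n-1$, and let $b$ minimize $\ell$ over $F$. After a linear change of variables and a rescaling of $\ell$, we may assume that $\ell(y,z)=z$ on $\mathbb R^d\times\mathbb R$, and that $Q:=F-b$ lies in $\mathbb R^d\times[0,1]$ and contains $(0,0)$ and $(0,1)$.

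For $0<t\le1$, let $Y(t)$ be the projection of the cap $Q\cap\{z\ge1-t\}$ to $\mathbb R^d$. By convexity, this cap contains a vertical segment of length $t/2$ over each point of $Y(t)/2$. So $v(t)\ge2^{-n}t|Y(t)|$. Put

$$M_k:=2\big(Y(2^{-k})-Y(2^{-k})\big).$$

The Rogers–Shephard inequality $|Y-Y|\le\binom{2d}{d}|Y|$, the monotonicity of $v$, and (5.2) show that Lemma 5.2 applies. With $T_I:=\sup I$, define

$$B_I:=(y_I,0)+T_IQ,\qquad C_I:=B_I\cap\{z\ge\inf I\}.$$

We have

$$C_I\cap B_J=\emptyset\quad\text{whenever }I\ne J.\tag{5.3}$$

Indeed, let $k$ be as in Lemma 5.2. A common point $(y,z)$ would lie at depth at most $2^{-k}$ below the tops of both bodies. Then $y-y_I$ and $y-y_J$ would belong to $2Y(2^{-k})$, giving $y_I-y_J\in M_k$.

Let $\Omega$ be the union of the closure of $\bigcup_I(C_I\cap\operatorname{bd}B_I)$ and a closed ball in the hyperplane $\{z=0\}$ that contains the projections of all the $B_I$. This set is compact, and by (5.3) it misses every $\operatorname{int}B_I$.

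Fix $r\in[1,2)$. The set $\{\tau>r\}$ is a translate of $G:=\{x\mid(x+rQ)\cap\Omega=\emptyset\}$. For each of the infinitely many intervals $I\ni r$, put

$$O_I:=\{(y,z)\mid z>0,\ (y,z+r)\in\operatorname{int}B_I\}.$$

These open sets are disjoint by (5.3). Each meets $G$, since every $x\in(y_I,0)+(T_I-r)\operatorname{int}Q$ belongs to $O_I$ and satisfies $x+rQ\subset\operatorname{int}B_I$.

If $x\in\operatorname{bd}O_I$, then $x\in\Omega$ or $x+(0,r)\in C_I\cap\operatorname{bd}B_I$. Both points belong to $x+rQ$, so $x\notin G$. Thus every $O_I$ contains a component of $G$.

It follows that the complement of the compact set $S_r$ has infinitely many components. By Alexander duality, $S_r$ is not a topological manifold. △

Say that a constant velocity set *has regular fronts* if, for every closed target, almost every nonempty front is a topological manifold. The next result extends Ferry's Euclidean counterexample [6] to all velocity sets.

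**Corollary 5.4 (dependence on the dimension for constant dynamics).** *Under the standing assumptions:*

(i) *Every velocity set in $\mathbb R^2$ has regular fronts.*

(ii) *No polytope in $\mathbb R^3$ has regular fronts. The unit ball of $\ell_p^3$, $1\le p\le\infty$, has regular fronts if and only if $2\le p<\infty$.*

(iii) *No velocity set in $\mathbb R^n$, $n\ge4$, has regular fronts.*

**Proof.** Assertion (i) follows from Theorem 4.5.

At a vertex of a polytope in $\mathbb R^3$ we have $v(t)=O(t^3)$ for an exposing functional. This includes the case $p=\infty$. At a coordinate pole of the $\ell_p^3$ ball we have $v(t)=O(t^{1+2/p})$, so (5.2) holds for $p<2$. For $2\le p<\infty$, almost every nonempty distance sphere of a closed set in $\ell_p^3$ is a Lipschitz manifold by [14, Theorem 4.2]. This proves (ii).

Finally, enclose $F$ in the smallest Euclidean ball centered at the origin. At a point of contact we have $v(t)=O(t^{(n+1)/2})$, which implies (5.2) when $n\ge4$. △
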